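# Correcting Participation Bias of Unknown Size by Counting the Silent Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Kong and Liu study how to aggregate ratings when each rater reports with a rating-dependent probability of at least $q$. Both of their aggregators take $q$ as an input, although the data do not determine it. We ask what it costs not to know $q$.

When the number of raters $n$ is known, it asymptotically costs nothing. Shrinking the observed average toward the middle of the scale by the *square* of the fraction of silent raters is minimax for all $q$ at once. When $n$ is also unknown, no aggregator is minimax for two values of $q$. We characterize all attainable guarantees in that case, and show that the price over all $q$ is exactly a factor of 4 in regret.

Finally, we show that $n$ substitutes for $q$ under any family of convex bounds on the deviation of ratings from their mean, including variance, moment and sub-Gaussian bounds. For each such family we find the exact minimax error and prove that either number alone suffices to attain it.

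## 1 Introduction

You have just taught a course to 200 students. Eighty filled in the evaluation, and their average is 4.5 out of 5. Your department suspects that the other 120 felt differently and wants to correct the score. The correction requires one more number: how unlikely to respond could a student of any given opinion be? Nobody knows. All opinions may have been reported at a rate of 40%, or one of them may hardly have been reported at all.

This number is the parameter $q$ of Guo, Kong and Liu [8]. They give one aggregator for a known number of raters (BEA) and another for an unknown number (PAA). Both need $q$, and PAA already attains the best asymptotic regret. This suggests that $q$ is essential and the head count is dispensable.

We show that either can replace the other. Since 60% of your students were silent, the department can report $3+(1-0.6^2)(4.5-3)=3.96$. For large classes, this rule has the same worst-case regret as the best rule tuned to the true $q$, whatever that is.

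### 1.1 Problem Statement

We use the model of [8]. There are $n$ raters with independent ratings $x_i\in[m]=\{1,\dots,m\}$, drawn from a distribution $P$ with mean $\mu_P$. A rater holding $x$ reports it with probability $g(x)$ and is otherwise *silent*. For $q\in(0,1]$, we call $(P,g)$ a *$q$-structure* if $q\le g\le1$. The regret of an aggregator $f$ is

$$R_n(f,P,g)=\mathbb E\Big[(f-\mu_P)^2-\Big(\tfrac1n\sum_i x_i-\mu_P\Big)^2\Big].$$

In the *asymptotic case* $n\to\infty$, an aggregator that knows $n$ sees the measure $Q=gP$, whose total mass is the participation rate. One that does not know $n$ sees $Q$ only up to a scalar factor. The *error* of $f$ is

$$e_f(q)=\sup\{|f-\mu_P|:(P,g)\text{ is a $q$-structure}\},$$

and its worst-case regret is $e_f(q)^2$. Write

$$\delta=\delta(q)=\frac{1-q}{1+q},\qquad r(q)=\frac{m-1}{2}\,\delta(q).$$

Given $q$, PAA attains the optimal error $r(q)$ [8]. We ask whether a single aggregator can have $e_f(q)=r(q)$ for every $q$.

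**Example 1.1 (Why a cautious guess is not good).** Let $m=5$. Suppose 90% of the raters give 5, the others give 1, and everybody reports. The true mean of 4.6 is then observed directly. PAA with the cautious input $q=0.1$ outputs 3.93.

### 1.2 Summary of Results

The table gives the smallest factor by which the asymptotic regret must exceed $r(q)^2$, in the worst case over $q$. The second column is new.

| | $q$ known | $q$ unknown |
|---|---|---|
| $n$ known | 1 | **1** |
| $n$ unknown | 1 | **4** |

**The sample size is known.** Section 3 introduces the Squared-Silence Aggregator (SSA), which is asymptotically optimal for all $q$. This remains true for multi-attribute ratings under every norm. For finite $n$ and each fixed $q$, SSA is within $O(m^2/n^2)$ of the best aggregator that knows both $n$ and $q$.

**The sample size is unknown.** Section 4 gives a necessary and sufficient condition for a function of $q$ to be an attainable error guarantee. This yields the exact price of knowing $q$ only up to an interval.

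**The dispersion is bounded.** The worst structures above put all ratings at the two ends of the scale, so the result could be an artifact of extreme polarization. Our main theorem, in Section 5, shows that it is not. Under arbitrary convex restrictions on dispersion about the mean, on a bounded or unbounded scale, knowing $n$, knowing $q$ and knowing both give exactly the same minimax error.

## 2 Related Literature

**Robust Rating Aggregation.** The regret paradigm comes from Arieli, Babichenko and Smorodinsky [1]. The closest work is [8], which supports the near-optimality of BEA numerically and gives a finite-sample optimality gap of $O(m^2\sqrt{\ln n/n})$ for PAA. Our lower bounds adapt its mirrored two-point structures. Unlike [8], we do not give $q$ to the aggregator.

**Nonresponse.** Aronow and Lee [3] bound a mean when selection probabilities are bounded. Bücker [4] gives explicit sharp bounds that also use the response rate. Both fix the sensitivity parameter. For unrestricted nonresponse, Dominitz and Manski [6] analyze the predictor that imputes the midpoint of the scale. That predictor shrinks by the silent fraction itself, where ours uses its square.

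**Realisable Contamination.** Our model is the realisable contamination model of Ma et al. [13], with contamination level $1-q$ and no additional missingness completely at random. They determine minimax errors for moment and Orlicz classes up to universal constants, and they adapt to the unknown level at a small price. For fixed $q$, we obtain the exact limiting constants and show that adaptation loses nothing in the limit. Confidence intervals behave differently. Under a variance bound $\sigma^2$, adaptive intervals need length of order $\sigma\sqrt{(1-q)/q}$ [14], whereas our point estimate has error $\sigma(1-q)/(2\sqrt q)$.

**Unknown Bias Bounds.** Not knowing a bound on the bias usually has a price [2]. A classical exception is the median, whose bias is minimax at every level of contamination of a symmetric unimodal law [10]. Semenova [15] compares a point report with an informed oracle at a *fixed* observed law, and finds a positive price whenever the midpoint of the identified interval moves with the bound. We keep the criterion of [8], which also maximizes over the observed law.

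Our proofs use several known ideas: intersecting intervals [12], comparing pairs of indistinguishable distributions [5, 7], and writing two distributions with bounded likelihood ratio as mixtures of the same two components [11]. The new ingredient is the inequality in Lemma 5.3.

## 3 Rating Aggregation with Known Sample Size

**Definition 3.1 (Squared-Silence Aggregator).** Let $c=(m+1)/2$, let $\hat\mu_o$ be the average reported rating, and let $\nu$ be the fraction of silent raters. Define

$$f^{SSA}=c+(1-\nu^2)(\hat\mu_o-c),$$

with output $c$ if nobody reports.

Equivalently, SSA imputes twice. It assigns $c$ to all silent raters and averages. It then assigns that average to them and averages again.

### 3.1 Analysis of SSA in the asymptotic case

**Theorem 3.2.** For $q<1$ and every $q$-structure with silent fraction $\nu$,

$$|f^{SSA}-\mu_P|\le\frac{m-1}{2}\Big(\delta-\frac{(\nu-\delta)^2}{\delta}\Big).\tag{1}$$

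SSA has error $r(q)$ for every $q\in(0,1]$, and no aggregator does better, even if it knows $n$ and $q$. It is the only aggregator of the form $c+\phi(\nu)(\hat\mu_o-c)$ that is optimal for every $q$.

*Proof Sketch.* All complete proofs are in Appendix A. To hide many high ratings, nature must let at least a fraction $q$ of the high ratings through, which raises the value SSA imputes. This trade-off bounds the error by a concave quadratic in $\nu$. Its peak is at $\nu=\delta$ and equals the lower bound.

The same inequality covers dependent ratings and multi-attribute ratings, two directions raised in [8].

**Corollary 3.3.**

(a) Take any ratings and any reporting decisions. If at least a fraction $q$ of the holders of each rating report, then $|f^{SSA}-\frac1n\sum_ix_i|\le r(q)$.

(b) Let ratings lie in $[m]^k$, with each rater reporting all attributes or none. Coordinatewise SSA minimizes the worst-case asymptotic error for every $q$ and every norm on $\mathbb R^k$.

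### 3.2 Analysis of SSA in the finite case

**Theorem 3.4.** There is an absolute constant $C$ such that, for all $n,m,q$ and every $q$-structure,

$$R_n(f^{SSA},P,g)\le\frac{(m-1)^2}{4}\Big(\delta^2+\frac{\delta(1-\delta^2)}{n}+\frac{C}{n^2}\Big).$$

Conversely, every aggregator has worst-case regret at least this expression with $C$ replaced by $-C_q$, where $C_q$ depends only on $q$.

*Proof Sketch.* SSA is a quadratic function of two sample means, so its regret can be expanded directly. By (1), a structure that raises the $1/n$ term must give up a corresponding amount of bias. The converse uses a slight perturbation of the asymptotically worst pair.

## 4 Rating Aggregation with Unknown Sample Size

Without $n$, a good guarantee at one value of $q$ forces a worse one at the others.

**Theorem 4.1.** Let $e:(0,1]\to[0,\infty]$. In the asymptotic case with $n$ unknown, some aggregator satisfies $e_f\le e$ if and only if

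$$e(q_1)+e(q_2)\ge2r(\sqrt{q_1q_2})\qquad\text{for all }q_1,q_2.\tag{2}$$

*Proof Sketch.* The worst pair of distributions for $\sqrt{q_1q_2}$ can produce proportional histograms when one has participation bound $q_1$ and the other has $q_2$. This gives necessity. Lemma 5.3 shows that no other pair imposes a stronger constraint.

**Corollary 4.2.** Let $q_1<q_2$. With $n$ unknown, the smallest $\rho$ for which an aggregator can guarantee $e_f\le\rho r$ on $[q_1,q_2]$ is

$$\rho=1+\Big(\frac{\sqrt{q_2}-\sqrt{q_1}}{1+\sqrt{q_1q_2}}\Big)^2.$$

The two endpoints alone force this factor, so no aggregator is optimal at both. Over all $q\in(0,1]$, the best factor is 2 in error and 4 in regret. Only simple averaging attains it.

## 5 Rating Aggregation with Bounded Dispersion

We now allow real-valued ratings and side information about their spread.

**Definition 5.1 (Dispersion class).** Let $I$ be $[1,m]$ or $\mathbb R$, with length $|I|$. Let $\Psi$ be a family of nonzero even convex functions $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$. We require $\Psi\ne\emptyset$ if $I=\mathbb R$. The class $\mathcal C$ consists of all distributions on $I$ with a finite mean and

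$$\mathbb E_P\,\psi(x-\mu_P)\le1\qquad\text{for all }\psi\in\Psi.$$

For this class, define

$$r(q)=\frac{1-q}{2}\max\big\{t\ge0:\ (1+q)t\le|I|,\ \ q\psi(t)+\psi(qt)\le1+q\ \text{ for all }\psi\in\Psi\big\}.$$

The aggregator knows $\mathcal C$, and structures now have $P\in\mathcal C$. Some examples follow.

| Class | $r(q)$ |
|---|---|
| All distributions on $[1,m]$ | $\frac{(m-1)(1-q)}{2(1+q)}$ |
| Variance at most $\sigma^2$ on $[1,m]$ | $\frac{1-q}{2}\min\big\{\frac{m-1}{1+q},\frac{\sigma}{\sqrt q}\big\}$ |
| $\mathbb E\lvert x-\mu\rvert^p\le\sigma^p$ on $\mathbb R$, $p\ge1$ | $\frac{\sigma(1-q)}{2}\big(\frac{1+q}{q+q^p}\big)^{1/p}$ |

### 5.1 Analysis in the asymptotic case

**Theorem 5.2 (Either number suffices).** For every dispersion class:

(a) Every aggregator has $e_f(q)\ge r(q)$, even if it knows $n$ and $q$.

(b) For each $q$, an aggregator that knows $q$ but not $n$ attains $r(q)$.

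(c) A single aggregator that knows $n$ but not $q$ attains $r(q)$ for all $q$.

(d) With neither known, the attainable guarantees are exactly those satisfying (2). In particular, simultaneous optimality is then possible if and only if $r$ is convex in $\ln q$.

The theorem rests on the following inequality.

**Lemma 5.3.** Let $P_1,P_2\in\mathcal C$ and $s_1,s_2\in(0,1]$ satisfy $s_1P_1\le P_2$ and $s_2P_2\le P_1$ as measures. Then

$$|\mu_{P_1}-\mu_{P_2}|\le\min\big\{r(s_1)+r(s_2),\ 2r(\sqrt{s_1s_2})\big\}.$$

*Proof Sketch.* We reduce $P_1$ and $P_2$ to two-point distributions. After a rescaling, the largest permitted distance between two points is a concave function of their masses. A single chord of this function, evaluated at three places, gives both bounds.

For part (c) of the theorem, consider every structure that explains the data. Draw an interval around its mean with radius $r(q)$, using that structure's own $q$. By the lemma, any two of these intervals meet. They therefore have a common point, which the aggregator outputs.

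The next result shows that the conclusion depends on the class. Theorem 5.2 covers a bound on the mean absolute deviation about the *mean*, but it fails if the deviation is measured about the *median*.

**Proposition 5.4.** Consider the distributions on $\mathbb R$ with $\min_u\mathbb E|x-u|\le1$. Let $r^*(q)$ be the optimal error when $n$ and $q$ are known. If an aggregator that knows $n$ satisfies $e_f\le\rho r^*$ for all $q$, then $\rho\ge2$.

### 5.2 Analysis in the finite case

Let $M=m-1$ if $I=[1,m]$, and $M=n^{1/4}$ if $I=\mathbb R$. Put

$$\varepsilon_n=\frac{M}{\sqrt n}+\sup_{P\in\mathcal C}\mathbb E_P(|x-\mu_P|-M)_+.$$

On $[1,m]$ this equals $(m-1)/\sqrt n$. On $\mathbb R$ it tends to zero whenever some $\psi\in\Psi$ grows superlinearly.

**Theorem 5.5.** There are two aggregators, one not using $q$ and one not using $n$, with the following guarantee. For every $q$-structure and every $\gamma\in(0,1)$ with $nq\gamma\ge12$, with probability at least $1-\gamma$,

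$$|f-\mu_P|\le r(q)+\frac{C\varepsilon_n}{(q\gamma)^2},$$

where $C$ is an absolute constant. No aggregator has error below $r(q)$ with probability above $1/2$ on every $q$-structure. On $[1,m]$, both aggregators have worst-case regret within $O(m^2/(q^2\sqrt n))$ of the minimax regret.

*Proof Sketch.* Lemma 5.3 is stable when distributions leave $\mathcal C$ by a small Wasserstein distance. We apply it to reweightings of the reported sample. One such reweighting is close to $P$.

## 6 Illustration on Real-World Data

SSA can be evaluated from the hotel statistics published in [8]. There are 96,646 survey ratings and 47,820 posted ratings on a recoded seven-point scale, so $\nu\approx0.505$. The other entries below are taken from [8].

| Average | PAA ($q=0.3$) | BEA ($q=0.3$) | SSA | Ground truth |
|---|---|---|---|---|
| 5.75 | 5.66 | 6.03 | 5.30 | 5.53 |

SSA corrects in the right direction but overshoots. Its error is about that of the average, smaller than BEA's and larger than PAA's. Our guarantees concern the worst case and do not imply an improvement on each dataset.

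## 7 Conclusion

For asymptotic worst-case regret, the number of raters is a perfect substitute for the participation bound. This holds for every dispersion class, and on an ordinary rating scale the optimal rule is a one-line formula. When both numbers are missing, condition (2) describes exactly what can be guaranteed.

Two questions remain. Our aggregator for a general dispersion class is defined by an optimization, and closed forms would be useful. It would also be useful to quantify the loss when $n$ is known only approximately.

## References

[1] I. Arieli, Y. Babichenko, R. Smorodinsky. Robust forecast aggregation. *PNAS* 115, 2018.

[2] T. Armstrong, P. Kline, L. Sun. Adapting to misspecification. *Econometrica*, 2025.

[3] P. Aronow, D. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100, 2013.

[4] M. Bücker. Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073.

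[5] T. Cai, M. Low. On adaptive estimation of linear functionals. *Ann. Statist.* 33, 2005.

[6] J. Dominitz, C. Manski. More data or better data? A statistical decision problem. *Rev. Econ. Stud.* 84, 2017.

[7] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[8] Y. Guo, Y. Kong, J. Liu. Mitigating the participation bias by balancing extreme ratings. *WWW*, 2025. arXiv:2502.03737.

[9] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.

[10] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[11] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[12] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1991.

[13] T. Ma, K. Verchand, T. Berrett, T. Wang, R. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

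[14] T. Ma, K. Verchand, C. Gao, R. Samworth. Adaptive confidence intervals with missing data. arXiv:2609.28336.

[15] V. Semenova. Point estimation for sensitivity families. arXiv:2612.38496.

## A Omitted Proofs

### A.1 Proofs for Section 3

Rescale ratings to $z=2(x-c)/(m-1)\in[-1,1]$, and put

$$\mu=\mathbb Ez,\qquad d=\mathbb E[gz],\qquad \nu=\mathbb E[1-g],\qquad w=\mathbb E[(1-g)z].$$

Then $\mu=d+w$ and $w\le\nu$. Asymptotically, SSA outputs $d(1+\nu)$. Its signed error is $b=\mu-d(1+\nu)=w-\nu d$.

**Proof of Theorem 3.2.** If $q=1$, then $\nu=0$ and SSA is exact. Otherwise let $\kappa=1-q$, so that $\nu\le\kappa$. The inequality $\mathbb E[(g-q)(1+z)]\ge0$ reads $\mu\ge(\nu+w)/\kappa-1$. Hence

$$b=w(1+\nu)-\nu\mu\le w\Big(1+\nu-\frac\nu\kappa\Big)+\nu-\frac{\nu^2}{\kappa}.$$

The coefficient of $w$ is nonnegative, so we may replace $w$ by $\nu$. Since $2/\kappa-1=1/\delta$,

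$$b\le2\nu-\frac{\nu^2}{\delta}=\delta-\frac{(\nu-\delta)^2}{\delta}.$$

Reflecting $z$ gives the same bound on $-b$. This proves (1), for every distribution on $[-1,1]$.

For the lower bound, take the two distributions on $\{-1,1\}$ with means $\pm\delta$, as in [8]. In each, the majority rating is reported with probability $q$ and the other with probability 1. Both give $Q$ mass $q/(1+q)$ at each point, so any output errs by at least $\delta$ on one of them.

For uniqueness, optimality at $q=1$ forces $\phi(0)=1$. Fix $\nu\in(0,1)$ and $0<d<1-\nu$, and let $Q$ have masses $(1-\nu\pm d)/2$ at $\pm1$. If all silent raters hold $\pm1$, the mean is $d\pm\nu$ and the smallest participation probability $q_\pm$ satisfies $\delta(q_\pm)=\nu/(1\pm d)$. Optimality at both $q_+$ and $q_-$ requires

$$d+\frac{\nu d}{1+d}\le f\le d+\frac{\nu d}{1-d}.$$

Substitute $f=\phi(\nu)d/(1-\nu)$, divide by $d$, and let $d\to0$. This gives $\phi(\nu)=1-\nu^2$. ∎

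**Proof of Corollary 3.3.** For (a), apply Theorem 3.2 to the empirical distribution of all ratings, with $g$ equal to the realized reporting fractions.

For (b), center the cube at the origin and let $x^*$ be a rating of largest norm. Every linear functional of dual norm 1 maps ratings into $[-\|x^*\|,\|x^*\|]$ and commutes with SSA. The reporting probability conditional on the projected rating still lies in $[q,1]$. Thus the error in norm is at most $\delta\|x^*\|$. The lower-bound pair placed on $\pm x^*$ matches this. ∎

**Proof of Theorem 3.4.** If $q=1$, SSA has zero regret, and every aggregator has nonnegative regret at a point mass. Assume $q<1$.

*Upper bound.* By reflection, assume $b\ge0$. Let $N_i$ indicate that rater $i$ is silent, and let $Y_i=(1-N_i)z_i$. Write $s=\mathbb EY_i^2\le1-\nu$. Then $f^{SSA}=\bar Y(1+\bar N)$, and

$$f^{SSA}-\mu=-b+L+\Xi,$$

$$L=(1+\nu)(\bar Y-d)+d(\bar N-\nu),\qquad \Xi=(\bar Y-d)(\bar N-\nu).$$

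Since $Y_iN_i=0$, we have $\mathbb E\Xi=-d\nu/n$ and

$$n\mathbb EL^2=(1+\nu)^2(s-d^2)-d^2\nu(1+3\nu)\le(1+\nu)^2(s-d^2).$$

Both $\mathbb E[L\Xi]$ and $\mathbb E\Xi^2$ are $O(n^{-2})$ with absolute constants, being third and fourth moments of averages of bounded centered i.i.d. variables. Also, $z^2\ge2z-1$ gives $\mathbb Ez^2\ge s+2w-\nu$. Subtracting the benchmark $(\mathbb Ez^2-\mu^2)/n$ shows that the regret is at most $b^2+V/n+O(n^{-2})$, where

$$V=(1+\nu)^2(s-d^2)+2bd\nu-s-2w+\nu+\mu^2.$$

Substitute $\mu=b+d(1+\nu)$ and $w=b+\nu d$. Then use $s\le1-\nu$ and $4b\nu d\le4b(\nu-b)$:

$$\begin{aligned}V&=(2\nu+\nu^2)s+\nu-2b+b^2-2d(\nu-b)+4b\nu d\\&\le\nu-\nu^3+(\nu-b)(2-\nu+3b-2d).\end{aligned}$$

Let $\Delta=\sqrt{\delta^2-b^2}$. Then $0\le\delta-b\le\Delta$, and (1) gives $(\nu-\delta)^2\le\delta(\delta-b)\le\Delta^2$. So $|\nu-b|\le2\Delta$. The last factor in the display has absolute value at most 7, and $\nu-\nu^3$ is 2-Lipschitz on $[0,1]$. Hence $V\le\delta-\delta^3+16\Delta$, and

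$$b^2+\frac Vn\le\delta^2+\frac{\delta-\delta^3}{n}-\Delta^2+\frac{16\Delta}{n}\le\delta^2+\frac{\delta-\delta^3}{n}+\frac{64}{n^2}.$$

*Lower bound.* Let $\lambda=(1+\delta)/(\delta n)$, and define $\mu_0$ by $q(1+\mu_0)/(1-\mu_0)=e^{2\lambda}$. Then $\mu_0=\delta+(1-\delta^2)\lambda+O_q(n^{-2})$. Take the pair from Theorem 3.2 with means $\pm\mu_0$, each with prior probability $1/2$.

With $S=\sum_iY_i$, the likelihood ratio is $e^{2\lambda S}$, so the posterior mean is $\mu_0\tanh(\lambda S)$. Under either structure, $\mathbb EY_i=O_q(1/n)$ and $\mathbb EY_i^2=1-\delta+O_q(1/n)$. Thus $\mathbb ES^2=n(1-\delta)+O_q(1)$. The Bayes loss is

$$\mu_0^2\big(1-\mathbb E\tanh^2(\lambda S)\big)\ge\mu_0^2(1-\lambda^2\mathbb ES^2)=\delta^2+\frac{(1+\delta)(1-\delta^2)}{n}+O_q(n^{-2}).$$

Subtracting the benchmark $(1-\mu_0^2)/n$ proves the claim. ∎

### A.2 Proof of Lemma 5.3

We prove a stronger statement, which the finite case needs. For any distribution $P$ with a finite mean, let $\eta(P)=\inf_{P'\in\mathcal C}W_1(P,P')$, where $W_1$ is the Wasserstein distance.

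**Claim.** Lemma 5.3 holds for arbitrary $P_1,P_2$ with finite means if $r(s)$ is replaced by $r(s)+\eta/(2s)$, where $\eta=\max_i\eta(P_i)$.

**First Step: a concave profile.** For $y\in(-1,1)$, let $G(y)$ be the largest distance between the atoms of a two-point distribution in $\mathcal C$ with masses $(1\pm y)/2$. Distance zero is allowed. Put $T(y)=(1-y^2)G(y)$.

For masses $a,1-a$ at distance $\ell$, write $t=a(1-a)\ell$. Such a distribution can be placed in $\mathcal C$ exactly when

$$t\le a(1-a)|I|,\qquad a\,\psi\Big(\frac ta\Big)+(1-a)\,\psi\Big(\frac t{1-a}\Big)\le1\quad\text{for all }\psi\in\Psi.$$

For each $a$, the feasible $t\ge0$ form a compact interval with right endpoint $T(2a-1)/4$. The feasible set of pairs $(a,t)$ is convex, because perspectives of convex functions are jointly convex. It is also symmetric under $a\mapsto1-a$. So $T$ is finite, even and concave. Taking $a=1/(1+s)$ and comparing with Definition 5.1 gives

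$$r(s)=\frac{\delta(s)\,G(\delta(s))}{2}=\frac{1-s^2}{8s}\,T(\delta(s)).\tag{3}$$

**Second Step: mixtures.** We show that if $P=aA+(1-a)B$ for distributions $A,B$ and $0<a<1$, then

$$4a(1-a)|\mu_A-\mu_B|\le T(2a-1)+4\eta(P).\tag{4}$$

Draw $x\sim P$, and let $J$ indicate that it came from $A$. Given $P'\in\mathcal C$, couple $x'\sim P'$ optimally with $x$. By Jensen's inequality, the two-point law of $\mathbb E[x'\mid J]$ lies in $\mathcal C$. Hence $4|\mathrm{Cov}(J,x')|\le T(2a-1)$. Now $\mathrm{Cov}(J,x)=a(1-a)(\mu_A-\mu_B)$ differs from $\mathrm{Cov}(J,x')$ by at most $\mathbb E|x-x'|$. Taking the infimum over $P'$ gives (4).

**Third Step: common components.** If some $s_i=1$, then $P_1=P_2$ and we are done. Otherwise

$$A=\frac{P_1-s_2P_2}{1-s_2},\qquad B=\frac{P_2-s_1P_1}{1-s_1}$$

are distributions. Write $\delta_i=\delta(s_i)$. Solving for $P_1$ and $P_2$ gives

$$P_1=a_1A+(1-a_1)B,\qquad P_2=(1-a_2)A+a_2B,$$

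$$a_1=\frac{1-s_2}{1-s_1s_2}=\frac{\delta_2(1+\delta_1)}{\delta_1+\delta_2},\qquad a_2=\frac{1-s_1}{1-s_1s_2}=\frac{\delta_1(1+\delta_2)}{\delta_1+\delta_2}.$$

Put

$$h=a_1+a_2-1=\frac{2\delta_1\delta_2}{\delta_1+\delta_2},\qquad\tau=a_1-a_2=\frac{\delta_2-\delta_1}{\delta_1+\delta_2},\qquad\ell=|\mu_A-\mu_B|.$$

Then $D:=|\mu_{P_1}-\mu_{P_2}|=h\ell$. Also $2a_1-1=h+\tau$ and $2a_2-1=h-\tau$. By (4), the concave function $\tilde T=T+4\eta$ satisfies

$$\tilde T(h\pm\tau)\ge\ell\big(1-(h\pm\tau)^2\big).$$

**Fourth Step: one chord.** By concavity, for every $y$ between $h-\tau$ and $h+\tau$,

$$\tilde T(y)\ge\ell(1+h^2-\tau^2-2hy)=2D(K-y),\qquad K=\frac{1+\delta_1\delta_2}{\delta_1+\delta_2}=\frac{1+s_1s_2}{1-s_1s_2}.\tag{5}$$

The equality uses $1-\tau^2=2h/(\delta_1+\delta_2)$.

This range of $y$ contains $\delta_1=h-\tau\delta_1$ and $\delta_2=h+\tau\delta_2$. It therefore contains $\delta_0=\delta(s_0)$, where $s_0=\sqrt{s_1s_2}$. Moreover,

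$$K-\delta_i=\frac{1-\delta_i^2}{\delta_1+\delta_2}\quad(i=1,2),\qquad K-\delta_0=\frac{1-\delta_0^2}{2\delta_0}.$$

Let $\tilde r_i=\delta_i\tilde T(\delta_i)/(2(1-\delta_i^2))$ for $i=0,1,2$. By (3), $\tilde r_i\le r(s_i)+\eta/(2s_i)$. By (5),

$$\tilde r_1\ge\frac{\delta_1D}{\delta_1+\delta_2},\qquad\tilde r_2\ge\frac{\delta_2D}{\delta_1+\delta_2},\qquad\tilde r_0\ge\frac D2.$$

So $D\le\tilde r_1+\tilde r_2$ and $D\le2\tilde r_0$. This proves the claim, and the lemma is the case $\eta=0$. ∎

### A.3 Remaining proofs for Sections 4 and 5

We use one elementary fact repeatedly. If the members of a nonempty family of compact intervals meet pairwise, then the supremum of their left endpoints lies in all of them.

**Proof of Theorems 5.2 and 4.1.**

*Lower bounds.* Given $q_1,q_2$, let $q_0=\sqrt{q_1q_2}$. We may assume $r(q_0)>0$. Choose two points of $I$ at distance $G(\delta(q_0))$, and on them define

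$$P_1=\frac{(q_0,1)}{1+q_0},\quad g_1=(1,q_1),\qquad P_2=\frac{(1,q_0)}{1+q_0},\quad g_2=(q_2,1).$$

Both distributions lie in $\mathcal C$, and by (3) their means differ by $2r(q_0)$. The observed measures are $(q_0,q_1)/(1+q_0)$ and $(q_2,q_0)/(1+q_0)$. They are proportional, so (2) is necessary when $n$ is unknown. When $q_1=q_2$ they are equal, which proves (a).

*Known $n$.* Given $Q$, form the interval $[\mu_P-r(q),\mu_P+r(q)]$ for every $P\in\mathcal C$ and $q$ with $qP\le Q\le P$. Any two such pairs satisfy $q_1P_1\le Q\le P_2$ and $q_2P_2\le Q\le P_1$. By the first bound of Lemma 5.3, their intervals meet. Output a common point. The true structure contributes one of the intervals, which proves (c).

*Unknown $n$.* Suppose $e$ satisfies (2). Form the interval $[\mu_P-e(q),\mu_P+e(q)]$ for every $q$ with $e(q)<\infty$ and every $q$-structure consistent with the input. If there is no such interval, any output will do.

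Two consistent structures satisfy $g_1P_1=\alpha g_2P_2$ for some $\alpha>0$. Hence $(q_1/\alpha)P_1\le P_2$ and $\alpha q_2P_2\le P_1$. Comparing total masses shows that both coefficients are at most 1, and their product is $q_1q_2$. By the second bound of Lemma 5.3 and by (2), the intervals meet pairwise. A common point guarantees $e_f\le e$.

Taking $e=r$ at a single $q$ and $e=\infty$ elsewhere gives (b). Taking $e=r$ everywhere turns (2) into midpoint convexity in $\ln q$. Since $r$ is continuous by (3), this proves (d).

For $I=[1,m]$ and $\Psi=\emptyset$, the lower-bound pairs are supported on $\{1,m\}$. The argument therefore also applies to ratings in $[m]$, which proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** For $(s,t)\ne(1,1)$,

$$\frac{2r(\sqrt{st})}{r(s)+r(t)}=\frac{(1+s)(1+t)}{(1+\sqrt{st})^2}=1+\tan^2\big(\arctan\sqrt t-\arctan\sqrt s\big).$$

On $[q_1,q_2]^2$ this is largest at $(q_1,q_2)$. Theorem 4.1 then gives the stated $\rho$. The supremum over $(0,1]^2$ is 2, so $2r$ is attainable and no smaller multiple is. Any finite multiple forces $e_f(1)=0$, which only simple averaging satisfies. ∎

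**Proof of Proposition 5.4.** Take two $q$-structures with the same $Q$ and $q<1$. The Third Step of A.2, with $s_1=s_2=q$, gives $D=\delta\ell$ and $a_1=1/(1+q)$. For some $u$, Jensen's inequality gives

$$1\ge a_1|\mu_A-u|+(1-a_1)|\mu_B-u|\ge(1-a_1)\ell.$$

So $D\le(1-q)/q$, and $r^*(q)\le(1-q)/(2q)$.

Now let $\beta\in(0,1)$, and on $\{0,1/\beta\}$ take

$$P_1=(1-q\beta,q\beta),\qquad P_2=(1-\beta,\beta),\qquad Q=(1-\beta,q\beta).$$

Both distributions are in the class, and their means differ by $1-q$. The measure $Q$ arises from $P_2$ with bound $q$, and from $P_1$ with bound $q'=(1-\beta)/(1-q\beta)$. Thus $1-q\le\rho\,(r^*(q)+r^*(q'))$. As $\beta\to0$ we have $q'\to1$ and $r^*(q')\to0$, so $\rho\ge2q$. Finally let $q\to1$. ∎

**Proof of Theorem 5.5.** The pair proving Theorem 5.2(a) gives identically distributed data for every $n$. This yields the probability lower bound. On $[1,m]$, it also shows that the minimax regret is at least $r(q)^2-(m-1)^2/(4n)$.

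*The aggregators.* Write $\varepsilon=\varepsilon_n$. Let $\hat Q$ put mass $1/n$ on each reported rating. Each aggregator draws intervals around the means of candidate distributions $P'$.

- **Without $q$.** Candidates are pairs $(P',s)$ with $s\in(0,1]$ and $sP'\le\hat Q\le P'$. The radius is $r(s)+\eta(P')^2/(2\varepsilon)+\varepsilon/(4s^2)$.
- **Without $n$.** Candidates satisfy $qP'\le\alpha\hat Q\le P'$ for some $\alpha>0$. The radius is $r(q)+\eta(P')/q$.

In each case the intervals meet pairwise, by the Claim in A.2 and the argument for Theorem 5.2. The first case also uses $\eta/(2s)\le\eta^2/(4\varepsilon)+\varepsilon/(4s^2)$. Output the supremum of the left endpoints, projected onto $I$. If nobody reports, output any fixed point of $I$.

The outputs are measurable. Indeed, candidates can be indexed by weights on the reporting raters, and for fixed weights each left endpoint is continuous in the reported values.

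*A good candidate.* Let $H=\hat Q/g$ be the Horvitz–Thompson measure [9], and let $Z$ be its total mass. For every Borel set $E$, the variable $H(E)$ has mean $P(E)$ and variance at most $1/(nq)$. So $\Pr[Z<1/2]\le4/(nq)$. Work on the event $Z\ge1/2$.

For the aggregator without $n$, the distribution $\tilde P=H/Z$ is a candidate. For the aggregator without $q$, there are two cases:

- If $Z\le1$, take $\tilde P=H/Z$ and $s=qZ$.
- If $Z>1$, let $\tilde P$ be the convex combination of $\hat Q$ and $H$ with mass 1, and take $s=q$.

These are candidates because $qH\le\hat Q\le H$. In every case, $\tilde P\le2H$ and $|\tilde P(E)-H(E)|\le|Z-1|$ for all $E$.

The distance $W=W_1(\tilde P,P)$ is the integral of the absolute difference of the distribution functions. Splitting that integral at $\mu_P\pm M$ gives $W\le U+U'$, where

$$U=\int_{\mu_P-M}^{\mu_P+M}\Big(|Z-1|+\big|(H-P)(-\infty,t]\big|\Big)dt,\qquad U'=\int(|x-\mu_P|-M)_+\,d(2H+P).$$

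Minkowski's inequality gives $\|U\|_2\le4M/\sqrt{nq}\le4\varepsilon/\sqrt q$. Also $\mathbb EU'\le3\varepsilon$, and $U'=0$ on $[1,m]$.

*The error.* Since $T$ is even and concave, it is nonincreasing on $[0,1)$. So (3) gives

$$r(s)-r(q)\le\frac{3T(0)}{8q}|Z-1|.$$

The balanced two-point law with distance $T(0)$ lies in $\mathcal C$, which implies $T(0)\le2\varepsilon\sqrt n$.

Before projection, the output lies in the interval of $\tilde P$, and projection cannot increase its error. Both $\eta(\tilde P)$ and $|\mu_{\tilde P}-\mu_P|$ are at most $W$. Hence, for either aggregator,

$$|f-\mu_P|\le r(q)+\frac{\varepsilon\sqrt n\,|Z-1|}{q}+\frac{W^2}{2\varepsilon}+\frac{\varepsilon}{q^2}+\frac{2W}{q}.\tag{6}$$

When $nq\gamma\ge12$, each of the events

$$Z<\tfrac12,\qquad\sqrt n\,|Z-1|>\frac{3}{\gamma\sqrt q},\qquad U+U'>\frac{21\varepsilon}{\gamma\sqrt q}$$

has probability at most $\gamma/3$. Outside them, (6) gives the stated bound.

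On $[1,m]$, take expectations in (6) using the bound on $\|U\|_2$, and bound the error by $m-1$ when $Z<1/2$. This gives $\mathbb E(|f-\mu_P|-r(q))_+=O(\varepsilon/q^2)$. Finally,

$$(f-\mu_P)^2\le r(q)^2+2(m-1)\big(|f-\mu_P|-r(q)\big)_+,$$

so the regret is at most $r(q)^2+O(m^2/(q^2\sqrt n))$. ∎
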